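# Benign Overfitting of Higher Order Matching Pursuit for Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher order matching pursuit (HoMP) completes a tensor by adding one rank-one term at a time. Its training error is known to converge linearly to zero, so on noisy data it eventually interpolates the noise. In this paper, we study what it predicts at the missing entries. For an order-$N$ tensor of side $n$ with about $m$ observed entries, we show that $m\asymp n^{N/2}$ is the threshold at which HoMP begins to learn, with no logarithmic factor. The main result is that, in a range of sample sizes starting at this threshold, HoMP never has to be stopped. Under symmetric unimodal noise of any fixed variance, its limit fits every noisy observation, and yet its mean absolute error on the whole tensor tends to zero. We prove this for the unmodified method with exact selection and $N\ge4$. For incoherent tensors of low Tucker rank, we also prove it for a polynomial-time selection step and all $N\ge3$. For exact selection, symmetry of the noise is necessary for the iterates to remain consistent.

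## I. Introduction

Tensor completion aims at inferring a low rank tensor from a small sample of its entries. Yang, Mehrkanoon and Suykens [1] proposed higher order matching pursuit (HoMP) for this task, extending matching pursuit for vectors [2] and matrices [3]. Each iteration selects a rank-one tensor that correlates well with the residual and adds a multiple of it to the estimate. They proved that the cost on the observed entries converges linearly to zero.

That theorem holds for all data, including pure noise, and so it gives no information about the missing entries. In [1] the number of iterations is chosen by cross validation, and overfitting is suggested as the cause of some of the weaker experimental results. Two questions remain. How many entries does HoMP need in order to learn the tensor? Does fitting the noise destroy what it has learned?

We answer the first question, and we show that the answer to the second is often no. This phenomenon is known as benign overfitting [4]. Here it comes from the geometry of higher order tensors. On a sparse sample, almost every step either is spread out in all modes or corrects a single entry. Steps of the first kind learn the signal, and steps of the second kind store the noise. The two kinds can interleave, and which entries get stored depends on the current estimation error. We control this feedback by showing that the single-entry steps use up all the energy of the noise.

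The contributions are as follows.

1. For $N\ge3$ and any fixed approximation ratio in the selection step, HoMP learns nothing when $m\ll n^{N/2}$. When $n^{N/2}\ll m\le n^{N-1-\varepsilon}$, its limiting error is at most a constant times the noise level, plus $o(1)$, for arbitrary noise (Theorem 1).
2. With exact selection and symmetric unimodal noise, all iterates after the first $o(m)$ are consistent, including the interpolating limit (Theorem 2). This holds for $N\ge5$ when $n^{N/2}\ll m\le n^{(N+1)/2-\varepsilon}$, and for $N=4$ when $n^2\ll m\le n^{2+o(1)}$. No rank, incoherence condition or tuning parameter is involved.
3. For incoherent tensors of low Tucker rank and sub-Gaussian noise of the same kind, a polynomial-time selection step gives the same conclusion for $N\ge3$ and $n^{N/2}\operatorname{polylog}n\le m\le n^{N-1-\varepsilon}$ (Theorem 3).
4. The conclusion of Theorem 2 fails for every asymmetric noise law, even one with mean zero (Theorem 4).

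Sect. I-A fixes notation and Sect. II states the model. Sect. III describes the method, discusses related work and analyzes the selection step. Sect. IV proves the recovery theorems, and Sect. V concludes.

### A. Preliminaries on tensors

Tensors lie in $\mathbb R^{n\times\cdots\times n}$ and have fixed order $N$. The mode-$j$ unfolding of $\mathcal X$ is $\mathbf X_{(j)}$. An *atom* is a tensor $\mathcal S=\mathbf x_1\otimes\cdots\otimes\mathbf x_N$ with unit factors. It is *$\delta$-flat* if $\|\mathbf x_j\|_\infty\le\delta$ for all $j$. It is a *coordinate atom* if it has only one nonzero entry.

The spectral norm $\|\mathcal X\|_2$ is the maximum of $\langle\mathcal X,\mathcal S\rangle$ over atoms, and its dual is the nuclear norm $\|\mathcal X\|_*$. For a set $\Omega$ of entries, $\mathcal X_\Omega$ agrees with $\mathcal X$ on $\Omega$ and is zero elsewhere. We write
$$
\|\mathcal X\|_\Omega=\|\mathcal X_\Omega\|_F,\qquad \|\mathcal X\|_{1,\Omega}=\sum_{\omega\in\Omega}|\mathcal X_\omega|,\qquad \|\mathcal X\|_{L^1}=n^{-N}\sum_{\omega\in[n]^N}|\mathcal X_\omega|.
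$$

A *vertex* is a pair (mode, index), and an entry $\omega$ is identified with its set of $N$ vertices. Thus $\mathcal S_\omega=\prod_{v\in\omega}x_v$, where $x_v$ is the coordinate of the appropriate factor. The number of vertices covered by a set $D$ of entries is $\nu(D)$.

All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. The letter $C$ denotes constants depending only on $N$ and the number $\varepsilon$ below.

## II. Noisy Tensor Completion Formulation

Each entry belongs to the observed set $\Omega$ independently with probability $p$. On $\Omega$ we observe $\mathcal B=\mathcal W^*+\mathcal E$, where $\mathcal W^*$ is deterministic and $\mathcal E$ is noise. Put
$$
m=pn^N,\qquad \kappa=m/n^{N/2},\qquad K=\lceil m\kappa^{-1/3}\rceil .
$$
If $\kappa\to\infty$, then $K\to\infty$ and $K=o(m)$. The following assumption is in force throughout.

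**Assumption 1.** We have $N\ge3$ and $m\to\infty$. For fixed $\varepsilon\in(0,1/2)$ and $A>0$,
$$
m\le n^{N-1-\varepsilon}\quad(\text{that is, } pn\le n^{-\varepsilon}),\qquad \|\mathcal W^*\|_*\le An^{N/2}.
$$

The last condition holds whenever $\mathcal W^*$ has bounded CP-rank or Tucker rank and bounded mean square. Several results also use the next assumption.

**Assumption 2.** The entries $\xi_\omega$ of $\mathcal E$ are independent copies of a fixed random variable $\xi$, independent of $\Omega$, with $\sigma^2=\mathbb E\xi^2<\infty$. The law of $\xi$ is symmetric and unimodal, that is, a mixture of uniform laws on intervals $[-a,a]$ with $a\ge0$.

This covers Gaussian, Laplace and uniform noise, and Student noise with more than two degrees of freedom. It also covers a fixed fraction of outliers drawn uniformly from $[-1,1]$. By checking each uniform law, one obtains Anderson's inequality [5]:
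$$
\mathbb P(|\xi+d|>s)\ge\mathbb P(|\xi|>s)\qquad(d\in\mathbb R,\ s>0). \tag{1}
$$

## III. Higher Order Matching Pursuit

We study the method of [1] for the cost $\frac12\|\mathcal W-\mathcal B\|_\Omega^2$, with no stopping rule.

> **Algorithm 1 (HoMP).** Set $\mathcal W^{(0)}=0$. For $k=0,1,\dots$, let $\mathcal R^{(k)}=(\mathcal B-\mathcal W^{(k)})_\Omega$.
>
> 1. Select an atom $\mathcal S^{(k)}$ and put $q_k=\langle\mathcal R^{(k)},\mathcal S^{(k)}\rangle$.
> 2. Set $\mathcal W^{(k+1)}=\mathcal W^{(k)}+\alpha_k\mathcal S^{(k)}$, where $q_k\le\alpha_k\le q_k/\|\mathcal S^{(k)}\|_\Omega^2$.

The largest allowed step gives HoMP-LS of [1]. The smallest gives HoMP-G for the squared loss with Lipschitz constant $1$. If the residual becomes zero, we set $q_k=\alpha_k=0$ from then on.

The selection is *$\beta$-approximate*, with $0<\beta\le1$, if $q_k\ge\beta\|\mathcal R^{(k)}\|_2$. It is *exact* if $\beta=1$ and ties are resolved in favor of an atom with the fewest nonzero entries. Denote the gain of step $k$ by $g_k=\|\mathcal R^{(k)}\|_F^2-\|\mathcal R^{(k+1)}\|_F^2$.

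**Lemma 1.** Suppose that $q_k\ge\beta\|\mathcal R^{(k)}\|_\infty$ for all $k$. Then
$$
g_k\ge\alpha_kq_k\ge\max\{q_k^2,\ \alpha_k^2\|\mathcal S^{(k)}\|_\Omega^2\},\qquad \sum_{i\ge k}\alpha_i\le\frac2\beta\sqrt{|\Omega|}\,\|\mathcal R^{(k)}\|_F. \tag{2}
$$
The iterates converge to a tensor $\mathcal W^{(\infty)}$ that equals $\mathcal B$ on $\Omega$.

*Proof.* The first inequalities follow from $g_k=2\alpha_kq_k-\alpha_k^2\|\mathcal S^{(k)}\|_\Omega^2$. Since $q_i\ge\beta\|\mathcal R^{(i)}\|_F/\sqrt{|\Omega|}$,
$$
\alpha_i\le g_i/q_i\le 2\beta^{-1}\sqrt{|\Omega|}\,\big(\|\mathcal R^{(i)}\|_F-\|\mathcal R^{(i+1)}\|_F\big),
$$
and this telescopes. Finally, $g_i\ge\beta^2\|\mathcal R^{(i)}\|_F^2/|\Omega|$, so the residual tends to zero. ∎

### A. Related work

The completion guarantees of [1], [3] concern the observed entries. The classical statistical theory of greedy methods relies on early stopping or model selection [6], [7]. Our treatment of the first $K$ steps adapts a recursion of DeVore and Temlyakov [8].

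Tensors can be completed from about $n^{N/2}$ entries, up to logarithms, by nuclear norm minimization [9], sums of squares [10] and spectral methods [11], [12]. In noise, [10] and [12] give explicit error rates for constrained estimators that do not interpolate. Computationally expensive estimators need only order $n$ entries [13]. Hence the threshold in Theorem 1 belongs to HoMP and is not an information-theoretic limit.

Benign overfitting is known for linear least squares [4], singular kernel smoothers [14], and two-stage procedures that first estimate and then interpolate [15]. Wyner et al. [16] argued that boosting succeeds by fitting noise very locally, which is the mechanism established here. Chinot, Löffler and van de Geer [17] bound the error of minimum norm interpolators by a multiple of the noise level, as Theorem 1 does for HoMP. We are not aware of an earlier consistency theorem for rank-one pursuit run to interpolation on noisy entries.

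Lemma 2 uses the box counting method of Kahn and Szemerédi [18], applied to tensors in [19]. The boundedness of the spectral norm of very sparse random tensors, which is its case $\delta=1$, is known [20], [21]. We need the dependence on $\delta$ and give a direct proof. Correcting the diagonal of a Gram matrix, as in Subroutine 1, is an idea from [11], [12].

### B. Rank-one tensors on a sparse sample

Let $\mathcal G$ have independent uniform signs on $\Omega$ and zeros elsewhere.

**Lemma 2.** The following hold uniformly in $0<\delta\le1$.

1. $\mathbb E\sup_{\mathcal S\ \delta\text{-flat}}|\langle\mathcal G,\mathcal S\rangle|\le C\sqrt\delta+o(1)$. In particular, $\mathbb E\|\mathcal G\|_2=O(1)$.
2. Suppose $\kappa\le n^{1/2-\varepsilon}$. Then w.h.p. $\|\mathbf x_1\otimes\cdots\otimes\mathbf x_N\|_{1,\Omega}\le C\sqrt\delta+o(1)$ whenever all factors have norm at most $1$, one has at most $n^\varepsilon$ nonzero coordinates, and three have sup norm at most $\delta$.

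*Proof.* Consider a box $I_1\times\cdots\times I_N$ with sorted side lengths $a_1\ge\dots\ge a_N\ge1$ and volume $V$. Let $e$ be the number of observed entries in it. With probability at least $1-n^{-2N}$, all boxes satisfy
$$
e\le n^{\varepsilon/4}pn^ha_{h+1}\cdots a_N+Ca_{h+1},\qquad h=0,1,2. \tag{3}
$$
To see this, enlarge the $h$ longest sides to $[n]$. There are at most $N^2(n+1)^{Na}$ enlarged boxes with $a_{h+1}=a$. By the Chernoff bound, each violates (3) with probability at most $(3n^{-\varepsilon/4})^{Ca}$. A union bound applies for large $C$.

Let $Z$ be the supremum of $|\langle\mathcal G,\mathbf s_1\otimes\cdots\otimes\mathbf s_N\rangle|$ over $\mathbf s_j\in[-1,1]^{I_j}$. It is attained at sign vectors. Hoeffding's inequality and a union bound give $Z\le C\sqrt{ea_1\log n}$ for all boxes, with probability at least $1-n^{-2N}$. We claim that
$$
Z/\sqrt V\le C\big(n^{-\varepsilon/4}+a_2/\sqrt V\big). \tag{4}
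$$
If $V<a_1^2n^\varepsilon$, use $Z\le e$ and (3) with $h=1$. Otherwise, (3) with $h=0$ gives $ea_1/V\le Cn^{-3\varepsilon/4}$, and (4) follows again.

If $\kappa\le n^{1/2-\varepsilon}$ and $a_N\le n^\varepsilon$, then (4) also holds with $e$ in place of $Z$. The first case is unchanged. In the second, use (3) with $h=0$ and $p\sqrt V\le n^{-\varepsilon/2}$.

Now sort the coordinates of each factor by decreasing modulus, and group those of ranks $2^l,\dots,2^{l+1}-1$. Let $t_{j,l}$ be the modulus at rank $2^l$ in $\mathbf x_j$, and let $w_{j,l}=2^{l/2}t_{j,l}$. Then $\sum_lw_{j,l}^2\le2$. Each choice of groups lies in a box with sides $2^{l_j}$. It contributes at most $\prod_jw_{j,l_j}$ times the right side of (4).

The terms containing $n^{-\varepsilon/4}$ sum to $O(n^{-\varepsilon/4}\log^{N/2}n)$. For the ordering $l_1\ge\dots\ge l_N$, the other terms sum to at most
$$
C\Big(\sum_{l_1,l_2}w_{1,l_1}w_{2,l_2}2^{-|l_1-l_2|/2}\Big)\prod_{j\ge3}\sum_lt_{j,l}.
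$$
The double sum is bounded, by Young's inequality. Each remaining sum is bounded, because $t_{j,l}\le2^{-l/2}$. At least one factor with $j\ge3$ has sup norm at most $\delta$, and for it $t_{j,l}\le\sqrt\delta\,2^{-l/4}$. Summing over the orderings proves both parts. In part 1, the exceptional event contributes $o(1)$, since $\|\mathcal G\|_2\le n^{N/2}$. ∎

We use the lemma through symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12]. Suppose $\phi$ is $1$-Lipschitz and the pairs $(\mathbf 1_{\omega\in\Omega},Y_\omega)$ are independent. Put $f_\omega(\mathcal L)=\mathbf 1_{\omega\in\Omega}[\phi(Y_\omega-\mathcal L_\omega)-\phi(Y_\omega)]$. Over any bounded deterministic set of tensors,
$$
\mathbb E\sup_{\mathcal L}\Big|\sum_\omega\big(f_\omega(\mathcal L)-\mathbb Ef_\omega(\mathcal L)\big)\Big|\le4\,\mathbb E\sup_{\mathcal L}|\langle\mathcal G,\mathcal L\rangle|. \tag{5}
$$

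### C. The exact selection step

In this subsection we assume that
$$
N\ge5\ \text{ and }\ \kappa\le n^{1/2-\varepsilon},\qquad\text{or}\qquad N=4\ \text{ and }\ \kappa\le n^{o(1)}. \tag{6}
$$
Then $pn^2\to0$ for $N\ge5$, and $pn^2=\kappa$ for $N=4$. The next result holds for all residuals simultaneously, so it applies at every iteration.

**Proposition 1 (Structure of the selected atoms).** Under (6), there are a constant $M$, a sequence $\delta_n\to0$ and a random set $\Omega_0\subset\Omega$ with $\mathbb E|\Omega_0|=o(m)$ for which the following holds w.h.p. For every nonzero $\mathcal R$ supported on $\Omega$, exact selection returns an atom of one of three types:

- a $\delta_n$-flat atom;
- a coordinate atom at an entry of $\Omega$;
- an *exceptional* atom, which has at most $M$ nonzero entries and vanishes on $\Omega\setminus\Omega_0$.

*Proof.* We first prove the statement with a fixed $\delta$ in place of $\delta_n$, allowing $M$ and $\Omega_0$ to depend on $\delta$. Let $\mathcal S=\mathbf x_1\otimes\cdots\otimes\mathbf x_N$ be the selected atom, and set $\pi_\omega=\mathcal R_\omega\mathcal S_\omega/\|\mathcal R\|_2$. The bound $\|\mathcal R\|_\infty\le\|\mathcal R\|_2$ and first order optimality give
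$$
|\pi_\omega|\le|\mathcal S_\omega|,\qquad\sum_\omega\pi_\omega=1,\qquad\sum_{\omega\ni v}\pi_\omega=x_v^2. \tag{7}
$$
Fix a small $t\le\delta$. Let $U_0=\{v:|x_v|>t\}$, so that $|U_0|\le M_0:=\lceil N/t^2\rceil$. In Steps 1–3, "entry" means an entry of $\Omega$.

*Step 1: enlarging $U_0$.* W.h.p., every set $U_0$ of at most $M_0$ vertices has a superset $U$ with the following properties.

- (a) $|U|\le n^\varepsilon$.
- (b) No entry has exactly one vertex outside $U$.
- (c) The entries with exactly two vertices outside $U$ have disjoint outside pairs, and each contains a vertex of $U\setminus U_0$.
- (d) All but $(2N+2)M_0$ of the entries contained in $U$ have two vertices that belong to no other entry contained in $U$.

To construct $U$, take a maximal family of entries that have exactly two vertices outside $U_0$, with these pairs disjoint. Call them *primary*, and add their vertices to $U_0$. By (3) with $h=2$ and $a_3=1$, there are $O(n^{\varepsilon/2})$ primary entries.

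Next, repeat the following move for as long as possible. Among the entries that are neither primary nor already absorbed, absorb either one entry with at most one new vertex, or two entries with at most three new vertices in total. Add their vertices to the set.

After $T$ moves, let $D$ consist of the absorbed entries and the primary entries that meet them outside $U_0$. Then
$$
|D|\le(2N+2)T,\qquad \nu(D)\le M_0+2|D|-T.
$$
For $T=M_0+1$, the expected number of such subsets of $\Omega$ is at most a constant times $\max_Dn^{\nu(D)}p^{|D|}\le n^{-1+o(1)}$. So w.h.p. the process stops within $M_0$ moves, for every $U_0$. This gives (a). The stopping rule gives (b) and the first part of (c), and maximality of the primary family gives the second part. The exceptions in (d) all belong to $D$.

*Step 2: $\mathcal S$ is flat or supported in $U$.* Let $a_j$ and $b_j$ be the norms of the parts of $\mathbf x_j$ inside and outside $U$, and put $\theta=\sum_jb_j^2$. Let $P_i$ be the sum of $\pi_\omega$ over entries with exactly $i$ vertices outside $U$. By (7),
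$$
\sum_iP_i=1,\qquad\sum_iiP_i=\theta. \tag{8}
$$
The definition of the spectral norm gives $|P_0|\le\prod_ja_j$ and $|P_N|\le\prod_jb_j\le\theta^{3/2}$. Properties (b) and (c) give $P_1=0$ and $|P_2|\le t\theta/2$. For $3\le i\le N-1$, apply Lemma 2(2) to each pattern of inside and outside parts. Applying it with $\delta=t$, and also with $\delta=1$ after normalizing the parts, gives
$$
|P_i|\le C\min\{\sqrt t,\ \theta^{3/2}\}
$$
for large $n$. Hence (8) yields
$$
\prod_ja_j+\prod_jb_j\ge1-C\sqrt t,\qquad\theta\le t\theta+C\theta^{3/2}. \tag{9}
$$

Since $a_j^2+b_j^2=1$, we have $\prod a_j+\prod b_j\le a_ia_l+b_ib_l\le1$ for all $i\ne l$. The value $1$ is attained only if all $a_j$ are equal, and then, as $N\ge3$, only if they are all $0$ or all $1$. By compactness, for small $t$ the first inequality in (9) leaves two cases. Either all $a_j\le\delta$, and $\mathcal S$ is $\delta$-flat. Or $\theta$ is so small that the second inequality forces $\theta=0$.

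*Step 3: the case $\theta=0$.* Let $D=\{\omega\in\Omega:\mathcal S_\omega\ne0\}$. By (7), $D$ covers exactly the vertices with $x_v\ne0$. If $|D|=1$, then $\mathcal S$ is a coordinate atom. Otherwise, we show that $|D|$ is bounded and that
$$
\nu(D)-N\le2(|D|-1),\quad\text{with strict inequality if }N=4. \tag{10}
$$

Suppose first that $N-2$ factors are coordinate vectors, up to sign. The other two form a leading singular pair of a matrix, and $D$ is a bipartite graph on their supports. Restricting the pair to a connected component and normalizing gives another leading singular pair. By the tie-breaking rule, $D$ is therefore connected. Thus $\nu(D)-N\le|D|-1$, which implies (10). The expected number of such connected sets with $e$ entries is $O(m(pn)^{e-1})$, which tends to zero for a large fixed $e$. Any larger connected graph contains a connected subgraph with $e$ edges. So $|D|$ is bounded w.h.p.

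Suppose now that fewer than $N-2$ factors are coordinate vectors. Call a vertex *private* if it lies in only one entry of $D$. If $\omega$ had two private vertices $u,w$, then (7) would give
$$
x_u^2=x_w^2=\pi_\omega\le x_u^2\prod_{v\in\omega\setminus\{u,w\}}|x_v|.
$$
This would force $N-2$ coordinate factors. So each entry has at most one private vertex, and $|D|$ is bounded by (d).

Let $H$ be the space of functions $f$ on the vertices of $D$ such that $\sum_vx_v^2f_v=0$ in each mode. Give it the norm $\|f\|^2=\sum_vx_v^2f_v^2$. Its dimension is $\nu(D)-N$. Define $(Jf)_\omega=\sum_{v\in\omega}f_v$. Perturb $x_v$ to $x_v(1+sf_v)$ and expand to second order in $s$. Maximality and (7) give
$$
Q(f):=\sum_{\omega\in D}\pi_\omega(Jf)_\omega^2\le2\|f\|^2 .
$$
If $f$ is supported in one mode, then $Q(f)=\|f\|^2$. Thus $Q$ has trace $\nu(D)-N$. Moreover, $J$ maps into the hyperplane $H'=\{h\in\mathbb R^D:\sum\pi_\omega h_\omega=0\}$, so $Q$ has rank at most $|D|-1$. Since its eigenvalues are at most $2$, the weak inequality in (10) follows.

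Assume that equality holds and $N=4$. Then $Q$ has $|D|-1$ eigenvalues equal to $2$, so the form $\sum\pi_\omega h_\omega^2$ is positive definite on $H'$. The constant function $1$ is orthogonal to $H'$ for this form and has value $1$. Hence all $\pi_\omega$ are positive, and $JJ^*=2I$ on $H'\subset L^2(\pi)$.

The operator $JJ^*$ is the sum over $j$ of the orthogonal projections onto the mean zero functions of the $j$th index. Comparing the kernels of the two sides gives
$$
\sum_{v\in\omega\cap\omega'}x_v^{-2}=2+\frac2{\pi_\omega}\mathbf 1_{\omega=\omega'}\qquad(\omega,\omega'\in D).
$$
Each term on the left is at least $1$. Two distinct entries cannot share two vertices, since that would give two coordinate factors. Thus every non-private vertex has $x_v^2=1/2$.

Now take $\omega=\omega'$. If $\omega$ has no private vertex, then $\pi_\omega=1/3$ and $|\mathcal S_\omega|=1/4$. If it has one, then $\pi_\omega=1/4$ and $|\mathcal S_\omega|=2^{-5/2}$. Both cases contradict (7), and (10) is proved.

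*Step 4: the exceptional set.* Let $M_1$ be the bound on $|D|$ from Step 3. Let $\Omega_0$ be the union of all $D\subset\Omega$ with $2\le|D|\le M_1$ that satisfy (10). The expected number of these sets of size $e$ is $O(m(pn^2)^{e-1})$ for $N\ge5$, and $O(m\kappa^{e-1}/n)$ for $N=4$. Both are $o(m)$. This proves the statement for fixed $\delta$, with $M=M_1^N$.

Finally, fix $\delta_*$ so small that the bound in Lemma 2(2) is less than $1$. By (7), $\|\mathcal S\|_{1,\Omega}\ge1$, so a $\delta_*$-flat maximizer cannot have boundedly many nonzero entries. By the statement just proved, it is then $\delta$-flat w.h.p., for every fixed $\delta$. Therefore the $M$ and $\Omega_0$ obtained for $\delta_*$ serve for all $\delta$, and we may let $\delta=\delta_n$ tend to zero slowly. ∎

### D. An efficient selection step

Exact selection is NP-hard in general [23]. The following subroutine runs in polynomial time for fixed $N$ and $r$. Put $\lambda=\log n$.

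> **Subroutine 1.** Input: a residual $\mathcal R$ and a rank bound $r$.
>
> 1. For each $j$, let $\mathbf G_j$ be $\mathbf R_{(j)}\mathbf R_{(j)}^\top$ with its diagonal set to zero. Compute orthonormal eigenvectors for its $r$ largest eigenvalues.
> 2. Among their $r^N$ outer products, take one that maximizes $|\langle\mathcal R,\cdot\rangle|$.
> 3. In each factor, set to zero the coordinates of modulus above $\lambda/\sqrt n$. Discard the candidate if a factor now has norm below $1/2$. Otherwise, normalize the factors.
> 4. Among the candidate, its negative and all coordinate atoms, return one that maximizes $\langle\mathcal R,\cdot\rangle$.

The output is either $(2\lambda/\sqrt n)$-flat or a coordinate atom. Its correlation with $\mathcal R$ is at least $\|\mathcal R\|_\infty$.

**Proposition 2 (Reaching the noise level).** Fix $r$ and $\mu$. Suppose that $\mathcal W^*\in\mathbb U:=\mathbb U_1\otimes\cdots\otimes\mathbb U_N$, where $\dim\mathbb U_j\le r$ and every unit vector of $\mathbb U_j$ has sup norm at most $\mu/\sqrt n$. Let Assumption 2 hold with sub-Gaussian $\xi$, and let $\kappa\ge\lambda^{5N+8}$. Then HoMP-LS with Subroutine 1 satisfies
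$$
\|\mathcal R^{(K)}\|_F^2\le m(\sigma^2+o_P(1)). \tag{11}
$$

*Proof.* Fix an integer $L$. Let $\mathfrak C$ be the set of sums of $L$ terms $c\,\mathcal S$, where $|c|\le Ln^{N/2}$ and $\mathcal S$ is $(2\lambda/\sqrt n)$-flat. For $\mathcal D\in\mathfrak C$, put $\mathcal R=(\mathcal D+\mathcal E)_\Omega$. We first show that, uniformly over such $\mathcal D$ and $\mathcal S$,
$$
\|\mathcal R-p\mathcal D\|_2=o_P(\kappa),\qquad\|\mathcal S\|_\Omega^2=p(1+o_P(1)),\qquad\|\mathbf G_j-p^2\mathbf D_{(j)}\mathbf D_{(j)}^\top\|_2=o_P(\kappa^2). \tag{12}
$$

Let $\mathcal M_\omega=\mathbf 1_{\omega\in\Omega}-p$. Lemma 2, symmetrization and contraction give $\|\mathcal M\|_2=O_P(1)$ and $\|\mathcal E_\Omega\|_2=O_P(\lambda)$. Entrywise multiplication by $\mathcal S$ multiplies a spectral norm by at most $\|\mathcal S\|_\infty\le(2\lambda)^Nn^{-N/2}=o(p)$. The first two claims follow.

For the third, put $Y=\lambda^{N+1}$. Replace noise values of modulus above $\lambda$ by zero, and delete the columns of the unfolding that contain more than $\lambda$ observations. The probability that this changes anything is smaller than every power of $n$. Now $\|\mathcal R\|_\infty\le Y$ for large $n$, and $\mathbf G=\mathbf G_j$ is a sum of independent contributions from the columns. Its mean differs from $p^2\mathbf D_{(j)}\mathbf D_{(j)}^\top$ by at most $\kappa^2Y^2/n+o(1)$ in norm.

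Let $\mathbf H$ be the same matrix, formed with $1$ in place of each retained observation. Entrywise, $|\mathbf G|\le Y^2\mathbf H$ and $\mathbb E\mathbf H\le\kappa^2/n$. The column contributions $\mathbf H_c$ have norm at most $\lambda$. Comparing row sums gives $\|\sum_c\mathbb E\mathbf H_c^2\|_2\le\lambda\kappa^2$. For independent symmetric summands of norm at most $b$ with variance parameter $w$, the matrix Bernstein inequality [24] bounds the deviation of the sum by $O_P(\sqrt{w\log n}+b\log n)$. Thus $\|\mathbf H-\mathbb E\mathbf H\|_2=O_P(\kappa\lambda)$.

Split a unit vector as $\mathbf x=\mathbf y+\mathbf z$, where $\mathbf z$ keeps the coordinates of modulus above $Y^3/\sqrt n$. Then $\|\mathbf z\|_1\le\sqrt n/Y^3$, so
$$
|\mathbf x^\top\mathbf G\mathbf x-\mathbf y^\top\mathbf G\mathbf y|\le2Y^2|\mathbf z|^\top\mathbf H|\mathbf x|\le2Y^2\big(\kappa^2/Y^3+O_P(\kappa\lambda)\big)=o_P(\kappa^2).
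$$
The same holds for $\mathbb E\mathbf G$. For fixed $\mathbf y$ and $\mathcal D$, each column contributes at most $\lambda^2Y^8/n$ in modulus to $\mathbf y^\top\mathbf G\mathbf y$. The expected moduli sum to at most $Y^2\kappa^2$. The scalar Bernstein inequality gives
$$
\mathbb P\big(|\mathbf y^\top(\mathbf G-\mathbb E\mathbf G)\mathbf y|>\kappa^2/\lambda\big)\le2\exp\Big(-\frac{n\kappa^2}{C\lambda^4Y^{10}}\Big)\le2\exp(-n\lambda^2/C).
$$
The pair $(\mathbf y,\mathcal D)$ has $O(n)$ parameters, and the Lipschitz constants involved are polynomial in $n$. A union bound over a net of size $\exp(O(n\lambda))$ completes the proof of (12).

Now fix $\gamma>0$, and let $\mathcal X^{(k)}=(\mathcal W^*-\mathcal W^{(k)})/n^{N/2}$. We follow a fixed number of steps, as long as $\|\mathcal X^{(k)}\|_F>\gamma$. We show inductively that $\mathcal X^{(k)}$ is within $o_P(1)$ of $\mathbb U$, and that $n^{N/2}\mathcal X^{(k)}\in\mathfrak C$ w.h.p. for a large fixed $L$. Both hold for $k=0$, by expanding $\mathcal W^*$ in a product basis of $\mathbb U$.

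By (12), $\mathbf G_j/\kappa^2$ is within $o_P(1)$ of the mode-$j$ Gram matrix of $\mathcal X^{(k)}$. That matrix is within $o_P(1)$ of a positive semidefinite matrix with range in $\mathbb U_j$. By Weyl's inequality, all eigenvalues after the first $r$ are $o_P(1)$. Projecting $\mathcal X^{(k)}$ onto the computed eigenspaces therefore changes it by $o_P(1)$. Using (12) again, the product chosen in step 2 has absolute correlation at least $r^{-N/2}\|\mathcal X^{(k)}\|_F-o_P(1)$ with $\mathcal X^{(k)}$.

Each factor of this product thus has an eigenvalue of $\mathbf G_j/\kappa^2$ bounded away from zero. By the eigenvalue equation, the factor is within $o_P(1)$ of $\mathbb U_j$. Since $\lambda/\mu\to\infty$, step 3 changes it by $o_P(1)$. The candidate wins in step 4, because its correlation with the residual has order $\kappa\gg Y$. By (12), $\alpha_k/n^{N/2}=\langle\mathcal X^{(k)},\mathcal S^{(k)}\rangle+o_P(1)$. This continues the induction and gives
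$$
\|\mathcal X^{(k+1)}\|_F^2\le(1-r^{-N})\|\mathcal X^{(k)}\|_F^2+o_P(1).
$$

So w.h.p. $\|\mathcal X^{(k)}\|_F\le\gamma$ at some bounded time $k$. With $\mathcal D=\mathcal W^*-\mathcal W^{(k)}$, we then have
$$
\|\mathcal R^{(k)}\|_F^2-\|\mathcal E\|_\Omega^2=\langle\mathcal R^{(k)}+\mathcal E_\Omega,\mathcal D\rangle\le p\|\mathcal D\|_F^2+o_P(\kappa)\|\mathcal D\|_*\le m(\gamma^2+o_P(1)).
$$
The residual norm is nonincreasing, $K\to\infty$, and $\gamma$ is arbitrary. This proves (11). ∎

## IV. Recovery Analysis

We first locate the sample threshold for arbitrary noise. We then prove consistency under Assumption 2, and finally show that symmetry cannot be dropped.

### A. Arbitrary noise

**Theorem 1 (Sample threshold).** Let the selection be $\beta$-approximate, with $\beta$ fixed. Let the noise be arbitrary, possibly dependent on $\Omega$, and put $\sigma_\Omega=\|\mathcal E\|_\Omega/\sqrt m$.

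1. If $\kappa\to0$ and $\sigma_\Omega=O_P(1)$, then $\sup_k\|\mathcal W^{(k)}\|_{L^1}=o_P(1)$. Thus no iterate improves asymptotically on the zero tensor.
2. If $\kappa\to\infty$, then for large $n$,
$$
\|\mathcal R^{(K)}\|_F^2\le\|\mathcal E\|_\Omega^2+(\|\mathcal B\|_\Omega^2+m)\kappa^{-\beta/4}. \tag{13}
$$
Moreover, for each $\zeta>0$ there is $C'=C'(N,\varepsilon,A,\beta,\zeta)$ such that, for large $n$ and with probability at least $1-\zeta$,
$$
\sup_{k\ge K}\|\mathcal W^{(k)}-\mathcal W^*\|_{L^1}\le C'(\sigma_\Omega+\kappa^{-\beta/8}).
$$

*Proof.* Markov's inequality gives $|\Omega|=O_P(m)$ and $\|\mathcal W^*\|_\Omega^2=O_P(m)$. In part 1, (2) then gives $\sup_k\|\mathcal W^{(k)}\|_F=O_P(m)$. The claim follows from $\|\cdot\|_{L^1}\le n^{-N/2}\|\cdot\|_F$.

For part 2, put
$$
a=\|\mathcal B\|_\Omega^2+m,\qquad b_k=An^{N/2}+\sum_{i<k}\alpha_i,\qquad d_k=\|\mathcal R^{(k)}\|_F^2-\|\mathcal E\|_\Omega^2 .
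$$
We have $\|\mathcal W^*-\mathcal W^{(k)}\|_*\le b_k$ and
$$
\|\mathcal R^{(k)}\|_F^2=\langle\mathcal R^{(k)},\mathcal E\rangle+\langle\mathcal R^{(k)},\mathcal W^*-\mathcal W^{(k)}\rangle\le\tfrac12\|\mathcal R^{(k)}\|_F^2+\tfrac12\|\mathcal E\|_\Omega^2+q_kb_k/\beta .
$$
Thus $q_k\ge\beta d_k/(2b_k)$. While $d_k>0$, it follows that
$$
d_{k+1}\le d_k\Big(1-\frac{\beta\alpha_k}{2b_k}\Big)\le d_k\Big(\frac{b_k}{b_{k+1}}\Big)^{\beta/2}.
$$

Let $l$ be the first index with $d_l\le a\kappa^{-\beta/4}$. For $k<l$ we obtain, in turn,
$$
b_k\le b_0\kappa^{1/2},\qquad q_k\ge\frac{\beta\kappa^{1/4}}{2A},\qquad\alpha_k\le\frac a{q_k}\le\frac{2\kappa^{1/4}}\beta b_k .
$$
Hence $b_l\le3A\beta^{-1}m\kappa^{-1/4}$. Since $\alpha_k\ge q_k$, we get $l\le6A^2\beta^{-2}m\kappa^{-1/2}\le K$ for large $n$. This proves (13).

Apply (5) on the nuclear norm unit ball, with $Y_\omega=0$ and $\phi=|\cdot|$. By Lemma 2, there is $\Gamma=O_P(1)$ such that
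$$
m\|\mathcal X\|_{L^1}\le\|\mathcal X\|_{1,\Omega}+\Gamma\|\mathcal X\|_*\qquad\text{for all }\mathcal X.
$$
For $\mathcal X=\mathcal W^{(k)}-\mathcal W^*$ with $k\ge l$, we have
$$
\|\mathcal X\|_{1,\Omega}\le\sqrt{|\Omega|}\,\big(\|\mathcal E\|_\Omega+\|\mathcal R^{(l)}\|_F\big),\qquad \|\mathcal X\|_*\le b_l+2\beta^{-1}\sqrt{|\Omega|}\,\|\mathcal R^{(l)}\|_F .
$$
Substituting the bounds on $b_l$ and $d_l$ finishes the proof. ∎

### B. Symmetric unimodal noise

At a fixed noise level, Theorem 1 gives only a bounded error. The next proposition shows when that error vanishes.

**Proposition 3 (Further iterations are harmless).** Let Assumption 2 hold and let $\kappa\to\infty$. Suppose that:

1. $q_k\ge\|\mathcal R^{(k)}\|_\infty$ for all $k$;
2. w.h.p. every selected atom has one of the three types in Proposition 1, for some constant $M$, sequence $\delta_n\to0$ and set $\Omega_0$ of size $o_P(m)$;
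3. the bound (11) holds.

Then
$$
\sup_{K\le k\le\infty}\|\mathcal W^{(k)}-\mathcal W^*\|_{L^1}\to0\quad\text{in probability}. \tag{14}
$$

*Proof.* It suffices to consider finite $k$. Assign each step to the first type that applies. A coordinate step has $\alpha_i=q_i$ and $g_i=q_i^2$. Let $\mathcal L^{(k)}$ be the sum of $\alpha_i\mathcal S^{(i)}$ over the flat steps $i<k$. By (2), $\sum_i\alpha_i=O_P(m)$. Every other atom has at most $M$ nonzero entries, so
$$
\sup_k\|\mathcal W^{(k)}-\mathcal L^{(k)}\|_{L^1}=O_P(m/n^N)=o_P(1). \tag{15}
$$

*Step 1: a uniform law for the flat part.* With probability arbitrarily close to one, all $\mathcal L^{(k)}$ lie in a fixed multiple of $m$ times the convex hull of the $\delta_n$-flat atoms. For this set, the right side of (5) is $o(m)$ by Lemma 2. Thus, for every fixed Lipschitz $\phi$, uniformly in $k$,
$$
\frac1m\sum_{\omega\in\Omega}\phi(\mathcal B_\omega-\mathcal L^{(k)}_\omega)=n^{-N}\sum_\omega\mathbb E_\xi\,\phi(\xi+\mathcal W^*_\omega-\mathcal L^{(k)}_\omega)+o_P(1). \tag{16}
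$$
Here $\mathbb E_\xi$ integrates over a fresh copy of the noise. The term $m^{-1}\sum_\Omega\phi(\mathcal B_\omega)$, which was subtracted in (5), has variance $O(1/m)$.

*Step 2: counting large values.* For $k\ge K$, form a list consisting of the values $q_i$ of the coordinate steps with $K\le i<k$, together with the values $|\mathcal R^{(k)}_\omega|$ for $\omega\in\Omega$. Let $T_k(s)$ be the number of items exceeding $s$, and put $\Phi(s)=\mathbb P(|\xi|>s)$. We claim that for each fixed $s>0$,
$$
\inf_{k\ge K}T_k(s)/m\ge\Phi(s)-o_P(1). \tag{17}
$$

Let $\tau(s)$ be the first $i\ge K$ with $q_i\le s$, and put $l=\min\{k,\tau(s)\}$. Discard $\Omega_0$ and the at most $K$ entries selected by coordinate steps before time $K$. Consider a remaining entry $\omega\in\Omega$ with $|\mathcal B_\omega-\mathcal L^{(l)}_\omega|>s$.

If a coordinate step selected $\omega$ at a time $i\in[K,l)$, then $q_i>s$, and that step is counted in $T_k(s)$. Otherwise $\mathcal R^{(l)}_\omega=\mathcal B_\omega-\mathcal L^{(l)}_\omega$. Hypothesis 1 then gives $q_l>s$, so $l=k$, and the residual at $\omega$ is counted. Distinct entries give distinct items. Therefore
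$$
T_k(s)\ge\#\{\omega\in\Omega:|\mathcal B_\omega-\mathcal L^{(l)}_\omega|>s\}-|\Omega_0|-K.
$$
Apply (16) to a Lipschitz function lying between $\mathbf 1_{|x|>s+\zeta}$ and $\mathbf 1_{|x|>s}$. By (1), the count on the right is at least $m(\Phi(s+\zeta)-o_P(1))$, uniformly in $l$. Letting $\zeta\downarrow0$ proves (17).

*Step 3: the energy balance.* Summing the squares of the items and using (11), we get
$$
\int_0^\infty2s\,T_k(s)\,ds+\sum_{\substack{K\le i<k\\ i\text{ not coordinate}}}g_i=\|\mathcal R^{(K)}\|_F^2\le m\int_0^\infty2s\,\Phi(s)\,ds+o_P(m).
$$
By (17) and dominated convergence, $\int_0^\infty2s\sup_k(\Phi-T_k/m)_+\,ds$ tends to zero in mean. So the lower bound (17) already accounts for all the available energy. We conclude that
$$
\sup_{k\ge K}\int_0^\infty2s\,|T_k(s)/m-\Phi(s)|\,ds=o_P(1),\qquad\sum_{\substack{i\ge K\\ i\text{ not coordinate}}}g_i=o_P(m). \tag{18}
$$

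*Step 4: from squares to absolute values.* Fix $u\in(0,1)$. At time $\tau(u)$ all residual entries have modulus at most $u$. Hence (2) gives $\sum_{i\ge\tau(u)}\alpha_i\le2u|\Omega|$. For $K\le i<\tau(u)$, we have $\alpha_i\le g_i/u$ and $g_i\ge u^2$. Consequently,
$$
\sum_{\substack{i\ge K\\ i\text{ not coordinate}}}\alpha_i\le\frac{o_P(m)}u+2u|\Omega|,\qquad\int_0^{u^3}T_k(s)\,ds\le u^3|\Omega|+u\|\mathcal R^{(K)}\|_F^2+2u|\Omega| .
$$
By (18), $\int_{u^3}^\infty T_k(s)\,ds\le m\,\mathbb E|\xi|+o_P(m)/u^3$. Let $n\to\infty$ and then $u\downarrow0$. The non-coordinate steps from time $K$ on have total step size $o_P(m)$. The items of the list sum to at most $m\,\mathbb E|\xi|+o_P(m)$, uniformly in $k$.

On $\Omega$, the tensor $\mathcal B-\mathcal L^{(k)}$ is the sum of $\mathcal R^{(k)}$ and the non-flat steps before time $k$. By (2), a non-flat step has $\|\cdot\|_{1,\Omega}$ norm at most $\sqrt M\min\{\alpha_i,\sqrt{g_i}\}$. Those before time $K$ therefore contribute at most $\sqrt{MK}\,\|\mathcal B\|_\Omega=o_P(m)$. The later exceptional steps also contribute $o_P(m)$. The remaining terms are the items of the list. Hence
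$$
\sup_{k\ge K}\|\mathcal B-\mathcal L^{(k)}\|_{1,\Omega}\le m\,\mathbb E|\xi|+o_P(m). \tag{19}
$$

*Step 5: identifying the signal.* By symmetry,
$$
\psi(d):=\mathbb E|\xi+d|-\mathbb E|\xi|=\mathbb E(|d|-|\xi|)_+ .
$$
This function is even and convex. It is positive for $d\ne0$, because $0$ lies in the support of $\xi$. Apply (16) with $\phi=|\cdot|$, and then (19) and Jensen's inequality. This gives
$$
\sup_{k\ge K}\psi\big(\|\mathcal L^{(k)}-\mathcal W^*\|_{L^1}\big)=o_P(1).
$$
Together with (15), it proves (14). ∎

We now obtain the main results.

**Theorem 2 (Benign overfitting with exact selection).** Let Assumption 2 and (6) hold, and let $m/n^{N/2}\to\infty$. Then Algorithm 1 with exact selection converges to a tensor that interpolates all the noisy observations, and (14) holds.

*Proof.* Interpolation follows from Lemma 1. In Proposition 3, hypothesis 1 holds because $\|\mathcal R\|_2\ge\|\mathcal R\|_\infty$. Hypothesis 2 is Proposition 1. Hypothesis 3 follows from (13) and the law of large numbers. ∎

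**Theorem 3 (Benign overfitting with polynomial-time selection).** Let $N\ge3$ and $n^{N/2}(\log n)^{5N+8}\le m\le n^{N-1-\varepsilon}$. Let $\mathcal W^*$ and the noise be as in Proposition 2. Then HoMP-LS with Subroutine 1 converges to a tensor that interpolates all the noisy observations, and (14) holds.

*Proof.* Subroutine 1 satisfies hypotheses 1 and 2 of Proposition 3, with $M=1$, $\Omega_0=\emptyset$ and $\delta_n=2\lambda/\sqrt n$. Hypothesis 3 is Proposition 2. Interpolation again follows from Lemma 1. ∎

### C. Asymmetric noise

For a least squares method, one might expect noise of mean zero to be enough. The next theorem shows that it is not.

**Theorem 4 (Symmetry is necessary).** In the setting of Theorem 2, allow $\xi$ to have any fixed law with finite second moment. If (14) holds, then this law is symmetric. In particular, for unimodal noise, (14) holds if and only if the noise is symmetric about zero.

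*Proof.* We use the notation of the proof of Proposition 3. By (14) and (15), $\mathcal L^{(k)}-\mathcal W^*$ tends to zero in $L^1$, uniformly for $k\ge K$. The right side of (16) is therefore $\mathbb E\phi(\xi)+o_P(1)$. This replaces the use of (1), so (17) and (18) remain valid. Applying (16) to the noiseless data also gives
$$
\sup_{k\ge K}\|\mathcal L^{(k)}-\mathcal W^*\|_{1,\Omega}=o_P(m).
$$

Let $0<s<u$ be continuity points of $\Phi$, and put $k=\tau(u)$. By (18) and monotonicity, $T_k/m$ converges in probability to $\Phi$ at $s$ and at $u$. Let $I$ be the set of entries selected by coordinate steps during $[K,k)$. These steps all have $q_i>u$, while $\|\mathcal R^{(k)}\|_\infty\le u$. Their number is thus exactly $T_k(u)$, and $|I|\le m\Phi(u)+o_P(m)$.

Outside $I$ and the $o_P(m)$ discarded entries, $\mathcal R^{(k)}$ differs from $\mathcal E$ by $o_P(m)$ in total absolute value. Hence $I$ contains all but $o_P(m)$ of the observed entries with $|\xi_\omega|>u$. By the bound on $|I|$, the two sets differ in only $o_P(m)$ entries.

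The number of residual entries of modulus above $s$ is
$$
T_k(s)-T_k(u)=m\,\mathbb P(s<|\xi|\le u)+o_P(m).
$$
The entries outside $I$ already supply this many, up to $o_P(m)$. So all but $o_P(m)$ of the residual entries in $I$ have modulus at most $s$. Letting $s\downarrow0$, we obtain
$$
\frac1m\sum_{\omega\in\Omega}\mathcal R^{(k)}_\omega=\mathbb E\big[\xi\mathbf 1_{|\xi|\le u}\big]+o_P(1).
$$
Testing $\mathcal R^{(k)}$ against the constant atom bounds the modulus of the left side by $n^{N/2}q_k/m\le u/\kappa$, which tends to zero. Thus $\mathbb E[\xi\mathbf 1_{|\xi|\le u}]=0$ for a dense set of $u>0$. The measures $t\,\mathbb P(\xi\in dt)$ and $t\,\mathbb P(-\xi\in dt)$ therefore agree on $(0,\infty)$, and $\xi$ is symmetric. ∎

**Remark 1.** If $\|\mathcal W^*\|_\infty\le b$ for a fixed $b$, then clipping the predictions to $[-b,b]$ turns (14) into consistency in mean squared error.

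**Remark 2.** Proposition 3 can be used with any method of producing candidates, including the subroutine of [1]. Accept a candidate only if it is $\delta_n$-flat and beats the best coordinate atom, and otherwise take that coordinate atom. Then only (11), a condition on the training error, remains to be checked.

## V. Conclusion

We have shown that HoMP starts to learn at $m\asymp n^{N/2}$. In the ranges of Theorems 2 and 3, it remains consistent however long it runs, although it fits the noise exactly. For exact selection and unimodal noise, this property is equivalent to symmetry of the noise.

The results have limits. We give no rate in (14), and we do not treat the relaxed and orthogonal updates or the nonconvex losses of [1]. For exact selection, benign overfitting remains open outside (6), and in particular for $N=3$. In that case, three unit entries at $(2,1,1)$, $(1,2,1)$ and $(1,1,2)$ have spectral norm $2/\sqrt3>1$. An observed entry lies in about $\kappa^2$ such triples on average, so the counting argument of Proposition 1 does not apply.

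## References

[1] Y. Yang, S. Mehrkanoon and J. A. K. Suykens, "Higher order matching pursuit for low rank tensor learning," arXiv:1503.02216, 2015.

[2] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[3] Z. Wang, M.-J. Lai, Z. Lu, W. Fan, H. Davulcu and J. Ye, "Orthogonal rank-one matrix pursuit for low rank matrix completion," *SIAM J. Sci. Comput.*, vol. 37, 2015.

[4] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler, "Benign overfitting in linear regression," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

[5] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[6] P. Bühlmann, "Boosting for high-dimensional linear models," *Ann. Statist.*, vol. 34, 2006.

[7] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, 2008.

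[8] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, 1996.

[9] M. Yuan and C.-H. Zhang, "On tensor completion via nuclear norm minimization," *Found. Comput. Math.*, vol. 16, 2016.

[10] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," in *Proc. COLT*, 2016.

[11] A. Montanari and N. Sun, "Spectral algorithms for tensor completion," *Comm. Pure Appl. Math.*, vol. 71, 2018.

[12] D. Xia, M. Yuan and C.-H. Zhang, "Statistically optimal and computationally efficient low rank tensor completion from noisy entries," *Ann. Statist.*, vol. 49, 2021.

[13] N. Ghadermarzy, Y. Plan and Ö. Yilmaz, "Near-optimal sample complexity for convex tensor completion," *Inf. Inference*, vol. 8, 2019.

[14] M. Belkin, A. Rakhlin and A. B. Tsybakov, "Does data interpolation contradict statistical optimality?" in *Proc. AISTATS*, 2019.

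[15] V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai, "Harmless interpolation of noisy data in regression," arXiv:1903.09139, 2019.

[16] A. J. Wyner, M. Olson, J. Bleich and D. Mease, "Explaining the success of AdaBoost and random forests as interpolating classifiers," *J. Mach. Learn. Res.*, vol. 18, 2017.

[17] G. Chinot, M. Löffler and S. van de Geer, "On the robustness of minimum norm interpolators and regularized empirical risk minimizers," arXiv:2012.00807, 2020.

[18] J. Friedman, J. Kahn and E. Szemerédi, "On the second eigenvalue in random regular graphs," in *Proc. STOC*, 1989.

[19] Z. Zhou and Y. Zhu, "Sparse random tensors: Concentration, regularization and applications," arXiv:1911.09063, 2019.

[20] K. Lucca and L. Pesenti, "Norm bounds for sparse random tensors and spectral gap of random hypergraphs," arXiv:2607.07308, 2026.

[21] Z. Zhou and Y. Zhu, "Sharp spectral norm concentration and regularization of sparse random tensors," arXiv:2609.20520, 2026.

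[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[23] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[24] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
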